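# Error exponents for a linear-algebraic method of conditional independence inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Studený, Takemura and Sei gave a linear-algebraic criterion for a conditional independence implication to hold for all discrete distributions. We determine how far it extends to statements that hold only approximately, with errors measured by conditional mutual information on a fixed finite sample space. First, an error $\varepsilon$ in the antecedents gives an error $O(\varepsilon^\theta)$ in the consequent, and for $n\ge7$ variables the worst-case exponent lies between $2^{1-n}$ and $2^{7-n}$. Then, we allow the criterion to be repeated and combined with the method of structural imsets, on the same $n$ variables. The worst-case exponent drops to $2^{-2^{n+O(\log n)}}$, and $2^{n-O(\log n)}$ rounds can be necessary, while $2^n$ suffice. Finally, we show that the four-variable and six-variable implications to which those authors applied the criterion have exponent exactly $2/3$.

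**Mathematics Subject Classifications:** 60A99, 68T15, 94A17

**Key Words and Phrases:** Conditional independence inference, Approximate implication, Imsets

## 1. Introduction

This paper concerns the approximate form of the *conditional independence* (CI) implication problem: if the antecedents of a valid implication nearly hold, how nearly does the consequent hold?

The exact problem is undecidable (Li [9], Kühne and Yashfe [8]), so one relies on sufficient conditions. A standard one is the method of structural imsets (Studený [13], Bouckaert et al. [2]). Tanaka et al. [14] found another, based on factorization, which proves implications that the former cannot. They also observed that repeated application of their method yields further implications.

Implications proved by structural imsets admit linear error bounds; see Kenig and Suciu [6], and Kenig [5] for graphical models. Building on the essentially conditional inequalities of Kaced and Romashchenko [3], Kenig and Suciu [6, Theorem 5.1] exhibited a valid four-variable implication with no linear bound. These are the results closest to ours. Failure of a linear bound still leaves room for a bound with a fixed power. For instance, the series of inequalities of Matúš [11] gives square-root bounds for some conditional inequalities; see Matveev and Romashchenko [12] for recent stability results.

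We show that the general discrete criterion of [14] always gives a power bound on a fixed sample space, but that no fixed power works for all $n$. We find the worst power up to a factor of 64. For repeated application we obtain a doubly exponentially small power, and from it an exponential lower bound on the number of rounds. Exponentially long semi-graphoid inferences were constructed by Matúš [10]; in our count such inferences are free.

Section 2 fixes the definitions and proves two lemmas. Section 3 treats a single application of the criterion, and Section 4 treats repeated application. Section 5 computes the exponents of two examples from [14].

## 2. Preliminaries

Let $N$ be a set of $n$ variables. Juxtaposition of sets denotes their union.

### 2.1. Distributions and errors

A distribution $P$ has a density $p$ on a finite sample space $\mathcal X=\prod_{j\in N}\mathcal X_j$. Its marginal density for $S\subseteq N$ is written $p(S;x)$, or $p(S)$. In a statement $A\perp\!\!\!\perp B\,|\,C$ the sets are pairwise disjoint and $A,B\neq\emptyset$. The *error* of the statement is the conditional mutual information

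$$I(A;B|C)=\sum_{x\in\mathcal X_{ABC}}p(ABC;x)\ln\frac{p(ABC;x)}{q(x)},\qquad q=\frac{p(AC)\,p(BC)}{p(C)},$$

where $0/0=0$. The error vanishes exactly when the statement holds. It also equals $\sum_x\phi(p(ABC;x),q(x))$, where $\phi(u,v)=u\ln(u/v)-u+v$. From $\ln z\le z-1$ one gets $(\sqrt u-\sqrt v)^2\le\phi(u,v)\le(u-v)^2/v$. In particular,

$$\Big|\sqrt{p(ABC;x)}-\sqrt{q(x)}\Big|\le\sqrt{I(A;B|C)}\quad\text{for every }x.\tag{1}$$

If, for one value $x_C$, the masses of $(x_A,x_B)$ form the table

$$\begin{pmatrix}0&y\\ y&\mu-2y\end{pmatrix},\qquad 0<2y\le\mu,\tag{2}$$

then this value contributes at most $4y^2/\mu$ to the error. Indeed, each of the four values of $q$ is at least $y^2/\mu$ and differs from the corresponding mass by $y^2/\mu$.

We consider implications

$$\{A_i\perp\!\!\!\perp B_i\,|\,C_i\}_i\ \Rightarrow\ A\perp\!\!\!\perp B\,|\,C,\tag{3}$$

and put $\varepsilon(P)=\sum_iI(A_i;B_i|C_i)$.

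**Definition 1.** The *exponent* of (3) is the supremum of those $\theta\in[0,1]$ with the following property: for every finite $\mathcal X$ there is a constant $K$ such that $I(A;B|C)\le K\varepsilon(P)^\theta$ for all $P$ on $\mathcal X$.

### 2.2. Two linear-algebraic methods

Let $\delta_S$, $S\subseteq N$, be the standard basis of $\mathbb R^{\mathcal P(N)}$. The *semi-elementary imset* of a statement is $\mathsf u_{\langle A,B|C\rangle}=\delta_{ABC}-\delta_{AC}-\delta_{BC}+\delta_C$. Write $\mathsf u_i$ for the imset of the $i$-th antecedent, and $\mathsf u_i^\dagger=\mathsf u_i-\delta_{C_i}$.

The *imset rule* ([13]; see [14, Lemma 4]) infers (3) when $\sum_ic_i\mathsf u_i-\mathsf u_{\langle A,B|C\rangle}$ is a non-negative combination of semi-elementary imsets for some $c_i\ge0$. Taking the scalar product with the negative entropy function gives $I(A;B|C)\le\sum_ic_iI(A_i;B_i|C_i)$. Thus the exponent is 1. The rule covers the semi-graphoid properties, and hence the following consequences of them:

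$$E\perp\!\!\!\perp F\,|\,SU,\quad EF\perp\!\!\!\perp T\,|\,SU,\quad EF\perp\!\!\!\perp S\,|\,TU\quad\Rightarrow\quad E\perp\!\!\!\perp F\,|\,TU,\tag{4}$$

$$E\perp\!\!\!\perp F\,|\,U,\quad E'\perp\!\!\!\perp F\,|\,EU\quad\Rightarrow\quad E'\perp\!\!\!\perp F\,|\,U.\tag{5}$$

Put $\mathcal L=\mathcal P(AC)\cup\mathcal P(BC)$. We call (3) *certified* if there are real $\lambda_i$ and non-negative $\zeta_i$ such that

$$\delta_{ABC}+\sum_i\lambda_i\mathsf u_i\quad\text{vanishes outside }\mathcal L,\tag{6}$$

$$\delta_{ABC}-\sum_i\zeta_i\mathsf u_i^\dagger\quad\text{is non-positive outside }\mathcal L.\tag{7}$$

Theorem 2 of [14], which we call *the criterion*, states that certified implications hold for all discrete distributions.

A *splitting tree* is a finite binary tree labelled by sets, with root $ABC$ and leaves in $\mathcal L$, in which every inner node is some $A_iB_iC_i$ and has children $A_iC_i$ and $B_iC_i$. The next observation is implicit in the proof of the criterion.

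**Lemma 1.** *Condition (7) can be met if and only if a splitting tree exists. In that case there is one with at most $2^{n-1}$ leaves.*

*Proof.* Given a tree, let $\zeta_i$ count the inner nodes that use antecedent $i$. The vector in (7) is then the sum of $\delta_S$ over the leaves $S$.

Conversely, assume (7). Let $T\notin\mathcal L$ be either $ABC$ or one of $A_jC_j,B_jC_j$ with $\zeta_j>0$. The component at $T$ receives a positive term, so $T=A_iB_iC_i$ for some $i$ with $\zeta_i>0$. Hence we can keep splitting until we reach $\mathcal L$. Cardinalities decrease, and singletons in $ABC$ belong to $\mathcal L$, so the depth is at most $n-1$. ∎

### 2.3. Approximate factorization

**Lemma 2.** *Let $0<t\le1/3$ and $G=\{x\in\mathcal X_{ABC}:p(AC;x)\ge t,\ p(BC;x)\ge t\}$. Let $R$ be a positive function on $G$ which is a product of a function of $AC$ and a function of $BC$. Then*

$$I(A;B|C)\le4|\mathcal X|\,t\ln(1/t)+\sum_{x\in G}\phi(p(ABC;x),R(x)).$$

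*Proof.* Write $p$ for $p(ABC)$. On its support, $p/q\le1/p(AC)$ and $p/q\le1/p(BC)$. Hence the configurations outside $G$ contribute at most $2|\mathcal X|t\ln(1/t)$ to $\sum p\ln(p/q)$. Their total mass is at most $2|\mathcal X|t$.

Let $\bar p$ equal $p$ on $G$ and zero elsewhere, and put $\bar q=\bar p(AC)\bar p(BC)/\bar p(C)$. On the support of $\bar p$ we have $\bar q/q\le p(C)/\bar p(C)$. Therefore

$$\sum_Gp\ln\frac pq\le\sum_G\bar p\ln\frac{\bar p}{\bar q}+\sum_{x_C}\big(p(C)-\bar p(C)\big)\le\sum_G\bar p\ln\frac{\bar p}{\bar q}+2|\mathcal X|t.$$

The function $\bar q$ vanishes outside $G$ and has the same marginals for $AC$ and $BC$ as $\bar p$. On its support, $\ln(\bar q/R)$ is a function of $AC$ plus a function of $BC$. Consequently,

$$\sum_G\phi(\bar p,R)=\sum_G\bar p\ln\frac{\bar p}{\bar q}+\sum_G\phi(\bar q,R)\ge\sum_G\bar p\ln\frac{\bar p}{\bar q}.$$

Since $\ln(1/t)\ge1$, the claim follows. ∎

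## 3. The case of a single application

We begin with a quantitative form of the criterion.

**Theorem 1.** *Suppose that (6) holds and that there is a splitting tree with $L$ leaves. Put $\Lambda=\sum_i|\lambda_i|$. If $\epsilon>0$, $\varepsilon(P)\le\epsilon$ and $t:=4(4\Lambda^2|\mathcal X|\epsilon)^{1/L}\le1/3$, then*

$$I(A;B|C)\le5|\mathcal X|\,t\ln(1/t).$$

*Thus the exponent is at least $1/L$, and every certified implication has exponent at least $2^{1-n}$.*

*Proof.* The component of (6) at $ABC$ shows that $\Lambda\ge1$. Put $\tau=\sqrt t/2$, so that $\sqrt\epsilon\le\tau^L$. Take $G$ from Lemma 2 and fix $x\in G$.

We claim that $\sqrt{p(T;x)}\ge2\tau^\ell$ for every node $T$ whose subtree has $\ell$ leaves. For a leaf this follows from the definition of $G$. For an inner node, (1) and induction give

$$\sqrt{p(A_iB_iC_i;x)}\ge\sqrt{p(A_iC_i;x)\,p(B_iC_i;x)}-\sqrt\epsilon\ge4\tau^\ell-\tau^L\ge2\tau^\ell.$$

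At the root we obtain $p(ABC;x)\ge16\Lambda^2|\mathcal X|\epsilon$. With $D=N\setminus ABC$, choose an extension $\tilde x\in\mathcal X$ of $x$ such that

$$p(\tilde x)\ge p(ABC;x)/|\mathcal X_D|\ge16\Lambda^2\epsilon.$$

Let $p_i=p(A_iB_iC_i;\tilde x)$, and let $q_i$ be the corresponding value of $q$ for antecedent $i$. By (1), $|\sqrt{q_i/p_i}-1|\le\sqrt{\epsilon/p(\tilde x)}\le1/4$. Hence $|\ln(p_i/q_i)|\le4\sqrt{\epsilon/p(\tilde x)}$.

Write the vector in (6) as $\sum_{S\in\mathcal L}c_S\delta_S$, and put $R(x)=\prod_{S\in\mathcal L}p(S;x)^{c_S}$. Its scalar product with $S\mapsto\ln p(S;\tilde x)$ yields

$$\eta:=\ln\frac{R(x)}{p(ABC;x)}=\sum_i\lambda_i\ln\frac{p_i}{q_i},\qquad|\eta|\le4\Lambda\sqrt{\epsilon/p(\tilde x)}\le1.$$

Since $\exp(\eta)-1-\eta\le\eta^2$ in this range,

$$\phi(p(ABC;x),R(x))\le p(ABC;x)\,\eta^2\le16\Lambda^2|\mathcal X_D|\epsilon.$$

The sum over $G$ is at most $16\Lambda^2|\mathcal X|\epsilon=4(t/4)^L\le t$, and Lemma 2 gives the bound. As $I(A;B|C)\le\ln|\mathcal X|$, only small $\epsilon$ matter for the exponent. The last assertion follows from Lemma 1. ∎

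The main result of this section is that the exponential loss cannot be avoided.

**Theorem 2.** *For every $n\ge7$ there is a certified implication over $n$ variables, having a splitting tree with $2^{n-5}$ leaves, with the following property. For each $0<t\le2^{-11}$, some distribution $P$ on $\{0,1,2\}^N$ satisfies all antecedents but one exactly, and*

$$\varepsilon(P)\le4\,t^{2^{n-7}},\qquad I(A;B|C)=\frac t{1+t}\ln2.$$

*Hence the least exponent of a certified implication over $n$ variables lies between $2^{1-n}$ and $2^{7-n}$.*

The idea is that (7) forces certain configurations to have positive mass, but each level of the splitting tree may nearly square that mass. Such configurations can then be removed at a very small cost.

### 3.1. Implications from gluing sequences

**Definition 2.** A *gluing sequence* of length $m\ge1$ consists of densities $\nu_s$ on $\{0,1\}^{V_s}$, $0\le s\le m$, together with distinct $u_s,v_s\in V_{s+1}$ and bijections

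$$\iota_s:V_s\to V_{s+1}\setminus\{v_s\},\qquad\iota'_s:V_s\to V_{s+1}\setminus\{u_s\}\qquad(s<m).$$

We require that if $\xi$ has density $\nu_{s+1}$, then both $\xi\circ\iota_s$ and $\xi\circ\iota_s'$ have density $\nu_s$, and $u_s,v_s$ are independent given the other variables. We write $z_s=\nu_s(\mathbf 0)$.

**Lemma 3.** *A gluing sequence with $0<z_m\le z_{m-1}/2$ yields a certified implication over $|V_m|+3$ variables. The implication depends only on the sets and bijections, and it has a splitting tree with $2^{m+1}$ leaves. There is a distribution $P$ on $\{0,1,2\}^N$ which satisfies all antecedents but one, has $\varepsilon(P)\le4z_m$, and gives the consequent the error $\frac{z_0}{1+z_0}\ln2$.*

*Proof.* Put $V=V_m$ and $N=V\cup\{a,b,c\}$. Define sets of injections into $V$ by $\Phi_m=\{\mathrm{id}\}$ and $\Phi_s=\{\psi\circ\iota_s,\ \psi\circ\iota'_s:\psi\in\Phi_{s+1}\}$. The consequent is $a\perp\!\!\!\perp bc\,|\,V$. The antecedents are

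$$b\perp\!\!\!\perp c\,|\,aV,\qquad a\perp\!\!\!\perp b\,|\,cV,\qquad a\perp\!\!\!\perp c\,|\,bV,\tag{8}$$

$$\psi(u_s)\perp\!\!\!\perp\psi(v_s)\,|\,abc\,\psi(V_{s+1}\setminus\{u_s,v_s\})\qquad(s<m,\ \psi\in\Phi_{s+1}),\tag{9}$$

$$a\perp\!\!\!\perp bc\,|\,\psi(V_0)\qquad(\psi\in\Phi_0).\tag{10}$$

The group (8) is a conditional version of Example 5 in [14]. With coefficients $1,-1,-1$ for these three statements, the vector in (6) equals $\delta_{aV}+2\delta_{bcV}-\delta_{bV}-\delta_{cV}$, as required. The statements (9) split $N$, in $m$ levels, into the sets $abc\,\psi(V_0)$. The statements (10) split these into members of $\mathcal L$. By Lemma 1, the implication is certified.

Put $u=u_{m-1}$, $v=v_{m-1}$ and $y=z_{m-1}$. Consider the table of $\nu_m$-masses of $(x_u,x_v)$ with all other variables zero. It has rank one and corner entry $z_m$, and its first row and first column both sum to $y$. Its total mass is therefore

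$$\mu=z_{m-1}^2/z_m\ge2y.$$

Replace this table by (2), which has the same row and column sums, and let $\xi$ have the resulting density. Then $\xi\ne\mathbf 0$ almost surely, and $\xi\circ\psi$ has density $\nu_s$ for all $s<m$ and $\psi\in\Phi_s$.

Put $\gamma=1/(2+2z_0)$ and define $P$ as follows, always with $x_c=x_b$.

- Each of the values $(x_a,x_b)=(0,0),(1,1)$ has probability $\gamma z_0$, and given either of them $x_V=\mathbf 0$.
- Each of the values $(x_a,x_b)=(0,1),(1,0)$ has probability $\gamma$, and given either of them $x_V$ is distributed as $(1+x_a)\xi$.

A non-zero component of $x_V$ determines $(x_a,x_b)$, while $x_V=\mathbf 0$ forces $x_a=x_b$. So $x_b$ is a function of $(x_a,x_V)$. Together with $x_b=x_c$, this gives (8).

For (10), only the zero configuration of $\psi(V_0)$ needs checking. There the four values of $(x_a,x_b)$ have the same mass $\gamma z_0$, so the statement holds.

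The statements (9) with $s<m-1$ hold by Definition 2. The one remaining antecedent is

$$u\perp\!\!\!\perp v\,|\,Y,\qquad Y=N\setminus\{u,v\}.\tag{11}$$

It fails for just two values of $x_Y$, each carrying $\gamma$ times the table (2). Its error is thus at most $8\gamma y^2/\mu\le4z_m$.

Finally, the consequent fails only for $x_V=\mathbf 0$. This event has probability $z_0/(1+z_0)$, and given it $x_a=x_b$ is a fair bit. ∎

### 3.2. A sequence that nearly squares at each step

We use the conditional copies of Zhang and Yeung [15], in an order which makes each variable wait long before it is copied again.

**Lemma 4.** *For $0<t\le2^{-11}$ there is an infinite gluing sequence, whose sets and bijections do not depend on $t$, such that*

$$|V_s|=s+3,\qquad z_0=t,\qquad0<z_{s+1}\le z_s/2,\qquad z_s\le t^{2^{s-1}},\qquad z_5^2/z_6\le128\,t^4.$$

*Proof.* Let $\mathbf 1_j$ be the configuration with a single 1 at $j$. Start with three variables, and put $\nu_0(\mathbf 0)=t$ and $\nu_0(\mathbf 1_j)=(1-t)/3\ge1/4$. Place these variables in three separate queues, numbered $0,1,2$.

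Step $s$ serves queue $s\bmod3$. Remove its first variable $u=u_s$, create a new variable $v=v_s$, and append both to that queue. Define

$$\nu_{s+1}(x_u,x_v,x')=\frac{\nu_s(x_u,x')\,\nu_s(x_v,x')}{\nu_s(0,x')+\nu_s(1,x')},$$

where $x'$ is the configuration of the other variables. This is a gluing step: $\iota_s$ is the inclusion, and $\iota_s'$ replaces $u$ by $v$. By induction, a configuration of positive mass has non-zero entries in at most one queue.

Put $w_s(j)=\nu_s(\mathbf 1_j)$. For $j\ne u,v$ we have

$$z_{s+1}=\frac{z_s^2}{z_s+w_s(u)},\qquad w_{s+1}(u)=w_{s+1}(v)=\frac{z_sw_s(u)}{z_s+w_s(u)},\qquad w_{s+1}(j)=\frac{w_s(j)^2}{w_s(j)+\nu_s(\mathbf 1_j+\mathbf 1_u)}.\tag{12}$$

The denominators are at most 1, so $z_s,w_s(j)\ge t^{2^s}$ for all $s$ and $j$. If $j$ is in a queue not being served, then $w_{s+1}(j)=w_s(j)$.

Put $h_s=2^{-s}\log_tz_s$ and $g_s(j)=2^{-s}\log_tw_s(j)$. Using $\log_t(1/2)\le1/11$, we obtain the following facts.

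1. Initially $h_0=1$ and $g_0(j)\le2/11$. At each step, $h_{s+1}\ge h_s-g_s(u_s)/2$.
2. We have $g_{s+1}(u_s)=g_{s+1}(v_s)\le6/11$, because $w_{s+1}(u_s)\ge\frac12\min\{z_s,w_s(u_s)\}\ge\frac12t^{2^s}$.
3. For every other $j$, $g_{s+1}(j)\le g_s(j)$. If $j$ is in a queue not being served, then $g_{s+1}(j)=g_s(j)/2$.

After its $l$-th service a queue has length $l+1$. The two variables just appended therefore wait through $2l$ and $2l+2$ services of other queues before they are copied. Hence

$$\sum_{s\ge0}g_s(u_s)\le\frac2{11}\Big(1+\frac12+\frac14\Big)+3\cdot\frac6{11}\sum_{l\ge1}\big(4^{-l}+4^{-l-1}\big)=\frac7{22}+\frac{15}{22}=1.$$

Thus $h_s\ge1/2$, which means $z_s\le t^{2^{s-1}}$. The same estimates show that $g_s(u_s)\le2/11<h_s$. So $w_s(u_s)\ge z_s$, and $z_{s+1}\le z_s/2$.

Lastly, (12) gives $z_1\le4t^2$ and $z_2\le64t^4$. The variable $u_5$ was appended at step 2, so $w_5(u_5)=w_3(u_5)\le z_2$. Therefore $z_5^2/z_6=z_5+w_5(u_5)\le128t^4$. ∎

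*Proof of Theorem 2.* Apply Lemma 3 to the first $m=n-6$ steps of this sequence. Letting $t\to0$ shows that the exponent is at most $2^{7-n}$. The other bound is Theorem 1. ∎

### 3.3. An example with few antecedents

The preceding implication has exponentially many antecedents. An exponentially small exponent does not require this.

**Example 1.** For $n\ge6$ there is a certified implication with $O(n^3)$ antecedents and exponent at most $1/(F_{n-2}-1)$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

Arrange the variables in two rows, initially of length one, with $\nu_0(0,0)=t$ and $\nu_0(1,0)=\nu_0(0,1)=(1-t)/2$. We maintain two properties. First, almost surely at most one row is non-zero. Second, deleting the first or the last variable of a row gives the same density, when the remaining variables are matched in order.

Lengthen the rows alternately by

$$\nu_{s+1}(x_1\dots x_{l+1},x')=\frac{\nu_s(x_1\dots x_l,x')\,\nu_s(x_2\dots x_{l+1},x')}{\bar\nu_s(x_2\dots x_l,x')},$$

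where $x'$ is the other row and $\bar\nu_s$ is the common marginal. This is a gluing step. It preserves the first property, and it preserves the second for the lengthened row. For the other row, the second property involves only the masses with $x'\ne\mathbf 0$, and these are unchanged.

Associate with each row the mass $w$ of the configuration with a single 1 at its start. Lengthening that row multiplies both $z_s$ and $w$ by $z_s/(z_s+w)$, and leaves the other row's mass unchanged. Let $\rho_s=z_s/w$ for the row lengthened at step $s$. Then

$$\rho_{-1}=\rho_0=\frac{2t}{1-t},\qquad z_{s+1}=\frac{z_s\rho_s}{1+\rho_s},\qquad\rho_{s+1}=\frac{\rho_{s-1}\rho_s}{1+\rho_s}.$$

As $t\to0$, we get $\rho_s=\Theta(t^{F_{s+2}})$ and $z_m=\Theta(t^{F_{m+3}-1})$. Now apply Lemma 3 with $m=n-5$. Every $\psi\in\Phi_s$ is a shift on each row, so $|\Phi_s|\le n^2$, which gives the count of antecedents.

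**Remark 1.** By continuity, exponents do not change if Definition 1 is restricted to strictly positive densities. A uniform lower bound $p\ge p_0>0$ does help. The estimate of $\eta$ in Theorem 1, followed by Lemma 2 with $t\to0$, gives $I(A;B|C)\le16\Lambda^2\varepsilon(P)/p_0$ whenever the right-hand side is at most 1. Only (6) is needed for this.

## 4. The case of repeated application

A *derivation* is a sequence of statements over $N$, each of which is an antecedent or follows from earlier ones by the imset rule or by the criterion. Antecedents have depth zero. The depth of any other statement is the largest depth among the statements it uses, plus one if the step uses the criterion. An implication is *derivable in $d$ rounds* if its consequent can be obtained at depth at most $d$. Thus the imset rule is free, and one round may apply the criterion any number of times in parallel.

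**Theorem 3.**

(a) *Every derivable implication over $n$ variables is derivable in $2^n$ rounds. If it is derivable in $d$ rounds, its exponent is at least $2^{-(n-1)d}$.*

(b) *For all sufficiently large $n$ there are a derivable implication over $n$ variables, a finite sample space and an integer $r\ge2^{n-19}/n^{17}$ with the following property. For each $0<\sigma\le2^{-12}$, some distribution $P$ on that space satisfies all antecedents but one exactly, and*

$$\varepsilon(P)\le\sigma^{2^r},\qquad I(A;B|C)=\sigma\ln2.$$

**Corollary 1.** *The implication in (b) has exponent at most $2^{-r}$ and needs at least $r/(n-1)$ rounds. Thus, among derivable implications over $n$ variables, the least exponent is $2^{-2^{n+O(\log n)}}$ and the largest number of rounds needed is $2^{n-O(\log n)}$.*

The corollary follows by letting $\sigma\to0$ in (b) and comparing with (a). Unlike in Theorem 2, the number of values of a variable in (b) grows with $n$.

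*Proof of Theorem 3(a).* Suppose that the imset of a statement is a linear combination of the imsets of earlier statements. Moving the negative terms to the other side shows that the imset rule gives this statement. We may therefore assume that each use of the criterion enlarges the span of the imsets obtained so far. This happens at most $2^n$ times.

Now fix $\mathcal X$ and $0<\theta<2^{1-n}$. By Theorem 1 and the linear bound for the imset rule, induction along the derivation shows that a statement of depth $d$ has error $O(\varepsilon(P)^{\theta^d})$. ∎

For (b), we first construct an implication whose output can be fed back as its input. We then store exponentially many copies of it in $n$ variables.

### 4.1. An implication that can be iterated

Let $\pi_\sigma$ be the distribution of three variables $(\alpha,\beta,e)$ with mass $1-\sigma$ at $(0,0,0)$ and mass $\sigma/2$ at each of $(0,0,1)$ and $(1,1,1)$. Under it, $I(\alpha;\beta|e)=\sigma\ln2$. For a set $\Gamma$ of statements, let $\Gamma^S$ be obtained by adding $S$ to every conditioning set.

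**Lemma 5.** *There are a set $W$ of 18 variables, six distinct members $\alpha,\beta,e,\alpha',\beta',e'$ of $W$, and a set $\Gamma$ of statements over $W$ such that:*

(i) *for every $S$ disjoint from $W$, the statement $\alpha'\perp\!\!\!\perp\beta'\,|\,e'S$ is derivable from $\Gamma^S$ and $\alpha\perp\!\!\!\perp\beta\,|\,eS$;*

(ii) *for every $0<\sigma'\le2^{-12}$, some distribution on $\{0,1,2\}^W$ satisfies $\Gamma$ and has marginals $\pi_{\sigma'}$ for $(\alpha',\beta',e')$ and $\pi_\sigma$ for $(\alpha,\beta,e)$, where $0<\sigma\le(\sigma')^2$.*

*Proof.* Take the twelve-variable implication given by Lemmas 3 and 4 with $m=6$, and keep the notation of Lemma 3. Add six new variables. Let $\Gamma$ consist of all the antecedents except (11), together with

$$\alpha\beta\perp\!\!\!\perp Y\,|\,e,\qquad\alpha\beta\perp\!\!\!\perp e\,|\,Y,\qquad u\perp\!\!\!\perp\beta\,|\,\alpha Y,\qquad v\perp\!\!\!\perp u\,|\,\beta Y,\tag{13}$$

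$$\alpha'\perp\!\!\!\perp b\,|\,aV,\qquad\beta'\perp\!\!\!\perp\alpha'\,|\,bV,\qquad\alpha'\beta'\perp\!\!\!\perp e'\,|\,V,\qquad\alpha'\beta'\perp\!\!\!\perp V\,|\,e'.\tag{14}$$

Starting from $\alpha\perp\!\!\!\perp\beta\,|\,e$ and (13), rule (4) gives $\alpha\perp\!\!\!\perp\beta\,|\,Y$. Two uses of (5) then give (11). The criterion gives $a\perp\!\!\!\perp bc\,|\,V$, and hence $a\perp\!\!\!\perp b\,|\,V$. By (14), two uses of (5) give $\alpha'\perp\!\!\!\perp\beta'\,|\,V$, and (4) gives $\alpha'\perp\!\!\!\perp\beta'\,|\,e'$. The substitution $\delta_T\mapsto\delta_{TS}$ preserves all these steps. This proves (i).

For (ii), take $P$ from Lemma 3 with $t=\sigma'/(1-\sigma')\le2^{-11}$. First draw $x_Y$ from its marginal. Put $x_e=1$ at the two values of $x_Y$ where (11) fails, and $x_e=0$ otherwise.

- If $x_e=0$, put $x_\alpha=x_\beta=0$. Draw $(x_u,x_v)$ from its conditional distribution under $P$, which is a product.
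- If $x_e=1$, let $x_\alpha=x_\beta$ be a fair bit. Independently put $x_u=0$ with probability $(2y/\mu)x_\alpha$ and $x_v=0$ with probability $(2y/\mu)(1-x_\beta)$. A variable not set to zero takes the value $1+x_a$.

Averaging over the bit recovers the table (2), up to normalization, so the twelve old variables have distribution $P$. The first and last statements of (13) hold by construction. The other two hold because $x_e$ is a function of $x_Y$ and $x_\alpha=x_\beta$. The triple $(\alpha,\beta,e)$ has distribution $\pi_\sigma$, where

$$0<\sigma=2\gamma\mu\le z_5^2/z_6\le128t^4\le(\sigma')^2.$$

Finally, let $x_{e'}$ indicate the event $x_V=\mathbf 0$, and put $x_{\alpha'}=x_ax_{e'}$ and $x_{\beta'}=x_bx_{e'}$. This triple has distribution $\pi_{\sigma'}$. The first three statements of (14) hold by functional dependence. The fourth holds because $x_V$ is constant when $x_{e'}=1$, and $(x_{\alpha'},x_{\beta'})$ is constant when $x_{e'}=0$. ∎

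### 4.2. Storing many copies

The copies will be distinguished by their conditioning sets. To choose these we combine two standard tools: the revolving-door order (Knuth [7, §7.2.1.3]) and cover-free families (Kautz and Singleton [4]).

**Lemma 6.** *For large $n$, a set $M$ of size $n-18$ has pairwise incomparable subsets $S_1,\dots,S_r$, with $r\ge2^{n-19}/n^{17}$, such that $S_l\subseteq S_j\cup S_{j+1}$ only for $l\in\{j,j+1\}$.*

*Proof.* Put $d=\lceil16\log_2n\rceil$ and $k=n-18-d$. The revolving-door order lists all $\lfloor k/2\rfloor$-subsets $R_1,\dots,R_r$ of $\mathbb Z_k$ so that consecutive sets differ by exchanging one element. Here $r\ge2^k/(k+1)\ge2^{n-19}/n^{17}$.

Choose subsets $Q_i$, $i\in\mathbb Z_k$, of a disjoint $d$-element set so that none lies in the union of two others. Such subsets exist, since a uniformly random choice fails with probability at most $k^3(7/8)^d<1$. Put $S_j=R_j\cup Q_{i(j)}$, where $i(j)$ is the sum of the elements of $R_j$ in $\mathbb Z_k$. These sets are incomparable because the $R_j$ are.

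Suppose that $S_l\subseteq S_j\cup S_{j+1}$ with $l\ne j,j+1$. Then $R_l,R_j,R_{j+1}$ arise from $R_j\cup R_{j+1}$ by deleting three different elements. So $i(l),i(j),i(j+1)$ are distinct, contrary to the choice of the $Q_i$. ∎

*Proof of Theorem 3(b).* Let $N$ be the disjoint union of $W$ and $M$. Let $J_j=(\alpha_j,\beta_j,e_j)$ denote $(\alpha,\beta,e)$ for even $j$ and $(\alpha',\beta',e')$ for odd $j$. Put $\Gamma_j=\Gamma$ for odd $j$. For even $j$, obtain $\Gamma_j$ from $\Gamma$ by exchanging the two triples.

The antecedents are $\alpha_0\perp\!\!\!\perp\beta_0\,|\,e_0S_1$, the members of $\Gamma_j^{S_j}$ for $1\le j\le r$, and

$$J_j\perp\!\!\!\perp(S_{j+1}\setminus S_j)\,|\,S_j,\qquad J_j\perp\!\!\!\perp(S_j\setminus S_{j+1})\,|\,S_{j+1}\qquad(1\le j<r).\tag{15}$$

The consequent is $\alpha_r\perp\!\!\!\perp\beta_r\,|\,e_rS_r$. Lemma 5(i) leads from $\alpha_{j-1}\perp\!\!\!\perp\beta_{j-1}\,|\,e_{j-1}S_j$ to $\alpha_j\perp\!\!\!\perp\beta_j\,|\,e_jS_j$. Then (15), weak union and (4) replace $S_j$ by $S_{j+1}$. Hence the implication is derivable.

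Put $\sigma_r=\sigma$. Applying Lemma 5(ii) for $j=r,\dots,1$ gives numbers $0<\sigma_{j-1}\le\sigma_j^2$ and distributions $P_j$ on $\mathbb Z_3^W$. Each $P_j$ satisfies $\Gamma_j$ and has marginals $\pi_{\sigma_{j-1}}$ for $J_{j-1}$ and $\pi_{\sigma_j}$ for $J_j$. Since consecutive marginals agree, we can successively draw $\xi^j$ with distribution $P_j$ so that $\xi^{j+1}$ and $\xi^j$ coincide on $J_j$.

We now hide these vectors by additive secret sharing, as in Benaloh and Leichter [1]. A *slot* is a pair $(j,w)$ with $1\le j\le r$ and $w\in W$, where $(j,w)$ and $(j+1,w)$ are identified if $w\in J_j$. Each slot $\omega=(j,w)$ has a well-defined value $\xi_\omega=\xi^j_w$. Give each slot an independent uniform key $\kappa_\omega\in\mathbb Z_3$, and define $P$ as follows.

- The variable $w\in W$ is the list of the entries $\xi_\omega+\kappa_\omega$ over its slots.
- For each $j$, independently and uniformly decompose the vector $(\kappa_{(j,w)})_{w\in W}$ into a sum of $|S_j|$ shares in $\mathbb Z_3^W$. Give one share to each member of $S_j$. A variable in $M$ is the list of its shares.

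The sample space does not depend on $\sigma$.

Fix $T\subseteq M$. Call a slot *open* if it has a representative $(j,w)$ with $S_j\subseteq T$. A proper subfamily of the shares of a vector is uniform, whatever the vector is. So the probability of $x_T$, given all slot values and keys, is a constant times the indicator that the open keys equal the sums prescribed by $x_T$.

It follows that, given $x_T$, the slot values retain their joint distribution and the open keys are constants. The other keys are uniform, independent of each other and independent of the slot values. Entries in slots that are not open are therefore independent uniform noise.

For $T=S_j$, the open slots are exactly $(j,w)$, $w\in W$. Given $x_{S_j}$, each variable $w$ thus consists of a translate of $\xi_w^j$ and its own independent noise. Hence, for disjoint $E,F,U\subseteq W$,

$$I_P(E;F|US_j)=I_{P_j}(E;F|U).\tag{16}$$

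In particular, $\Gamma_j^{S_j}$ holds.

For $T=S_j\cup S_{j+1}$, Lemma 6 shows that each $w\in J_j$ has just one open slot, namely $(j,w)=(j+1,w)$. The conditional distribution of $J_j$ given $x_T$ therefore depends only on three keys. These keys are determined by $x_{S_j}$, and also by $x_{S_{j+1}}$. This proves (15).

By (16), the one remaining antecedent has error $\sigma_0\ln2\le\sigma^{2^r}$, and the consequent has error $\sigma\ln2$. ∎

## 5. Two examples with an exact exponent

The criterion is illustrated in [14] by its implications (21) and (31):

$$a\perp\!\!\!\perp b\,|\,cd,\quad c\perp\!\!\!\perp d\,|\,a,\quad c\perp\!\!\!\perp d\,|\,b,\quad c\perp\!\!\!\perp d\,|\,\emptyset\quad\Rightarrow\quad c\perp\!\!\!\perp d\,|\,ab,\tag{17}$$

$$\begin{array}{c}c\perp\!\!\!\perp d\,|\,abef,\quad a\perp\!\!\!\perp f\,|\,bde,\quad b\perp\!\!\!\perp e\,|\,acf,\\ e\perp\!\!\!\perp f\,|\,ac,\quad e\perp\!\!\!\perp f\,|\,bd,\quad e\perp\!\!\!\perp f\,|\,ab\end{array}\quad\Rightarrow\quad e\perp\!\!\!\perp f\,|\,abcd.\tag{18}$$

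The validity of (17) was known earlier; see [13, Corollary 2.1].

**Theorem 4.** *Both (17) and (18) have exponent $2/3$.*

*Proof.* We start with (17). For small $\tau>0$, take binary variables with density proportional to

$$[x_a,x_b,0,0]\mapsto\tau^{x_a+x_b},\qquad[1,1,1,0]\mapsto\tau^2,\qquad[1,1,0,1]\mapsto\tau^2,$$

and zero elsewhere. The first antecedent holds exactly. By the estimate for (2), each of the others has error at most $4\tau^3$. The error of the consequent is asymptotic to $\tau^2\ln(27/16)$. So the exponent is at most $2/3$.

For the converse, let $\epsilon=\varepsilon(P)>0$ be small, and put $t=\epsilon^{2/3}$ and $\eta=\sqrt\epsilon$. On the set $G$ where $p(abc),p(abd)\ge t$, define

$$X=\sqrt{\frac{p(ac)p(ad)}{p(a)}},\qquad Y=\sqrt{\frac{p(bc)p(bd)}{p(b)}},\qquad Z=\sqrt{p(c)p(d)},\qquad R=\Big(\frac{XY}Z\Big)^2.$$

Then $R$ has the form required in Lemma 2, $Z\ge t$ and $R\ge t^4$. Let $X',Y',Z'$ be the square roots of $p(acd),p(bcd),p(cd)$. By (1), they differ from $X,Y,Z$ by at most $\eta$. Moreover, $X',Y'\le Z'$.

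If $Z\le2\eta$, then $Z'\le3\eta$ and $X,Y\le4\eta$. Thus $p(abcd)\le9\epsilon$ and $R\le256\epsilon^2/t^2=256t$.

If $Z>2\eta$, then $0<Z'\le3Z/2$ and $Y\le2Z$. Therefore

$$\Big|\frac{XY}Z-\frac{X'Y'}{Z'}\Big|\le\eta\Big(\frac YZ+\frac{X'}Z+\frac{X'Y'}{ZZ'}\Big)\le5\eta.$$

By (1) for the first antecedent, $|\sqrt{p(abcd)}-\sqrt R|\le6\eta$.

In both cases $(\sqrt{p(abcd)}-\sqrt R)^2\le256t$. Now there is an absolute constant $K$ with

$$\phi(u,v)\le K\big(1+\max\{0,\ln(u/v)\}\big)(\sqrt u-\sqrt v)^2.$$

Indeed, the ratio of the two sides is a function of $u/v$ that extends continuously to $[0,\infty]$. Lemma 2 gives $I(c;d|ab)=O(|\mathcal X|\,t\ln(1/t))$, which settles (17).

For (18), the chain rule gives

$$I(e;f|abc)\le I(e;f|ac)+I(b;e|acf),\qquad I(e;f|abd)\le I(e;f|bd)+I(a;f|bde).$$

Hence $I(c;d|abef)+I(e;f|abc)+I(e;f|abd)+I(e;f|ab)\le\varepsilon(P)$. Apply the bound for (17) to $(c,d,e,f)$, conditionally on each value $x_{ab}$. Averaging by Jensen's inequality shows that (18) admits every power below $2/3$. When $a$ and $b$ are constant, (18) reduces to (17), so no power above $2/3$ is possible. ∎

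**Remark 2.** The last paragraph also shows that (18), found in [14] by computer search, follows from the semi-graphoid properties and one conditional instance of (17).

## Conclusions

On a fixed finite sample space, the imset rule always has exponent 1. The criterion of [14] has worst-case exponent $\Theta(2^{-n})$, and the number of leaves of a splitting tree gives a bound that is attained up to a factor of 4 by the implications of Theorem 2. Combining the two methods makes the worst-case exponent doubly exponentially small, and can require $2^n$ rounds up to a polynomial factor.

We have not determined the constant in $\Theta(2^{-n})$ or the polynomial factor in Corollary 1. We also do not know whether binary variables suffice for Theorem 2. The lower bound on rounds concerns the criterion for general discrete distributions; it does not cover the stronger criterion that [14, Theorem 1] gives for strictly positive densities.
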